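\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}

\title{A Short Proof of Reward Recovery\\ from Corrupted Human Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward models for reinforcement learning from human feedback (RLHF) are fitted to preference labels, some of which may be corrupted. The $R^3M$ estimator of Bukharin et al.\ gives each label its own $\ell_1$-penalized perturbation. Their main theorem bounds the joint squared error of the reward and the perturbations by $O((s+d)/n)$, for $n$ comparisons, $s$ outliers and $d$ state-action pairs. We give a short proof of this theorem, with the same constants and exponential tail, and with $C_0=3$ for its unspecified constant. The proof rests on three elementary bounds on the derivatives of $\log(1+e^t)$. The first shows that the estimated perturbation is zero, the second bounds the reward error by a projection of the label noise, and the third controls that projection through one Gaussian integral. No Hessian matrix, matrix inverse, Lasso argument or imported concentration theorem is needed. We also show that the guarantee holds for exactly those per-sample penalty levels that force the estimated perturbation to vanish.
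\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) trains an AI system against a reward that has been inferred from pairwise comparisons \citep{christiano,ouyang}. The usual statistical model for these comparisons is that of Bradley and Terry (BT) \citep{bt}. Real annotators can be careless or hostile, so it matters how much the learned reward suffers when some labels depart from the model.

\citet{bukharin} study this question for an estimator called $R^3M$, which fits the reward together with a sparse vector of perturbations, one for each comparison. Their main theorem says that $s$ outliers add only $O(s/n)$ to the squared error. The proof follows the pattern of Lasso theory. It establishes strong convexity in two blocks of variables, splits the error along the support of the perturbation, and bounds two gradients in dual norms. One of these bounds is taken from \citet{zhu}, where it rests in turn on a tail inequality for quadratic forms \citep{hsu}.

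In this paper, we prove the same theorem from scratch in about a page. Specifically, we work with the $n$ fitted reward differences, on which the loss acts one coordinate at a time through $\psi(t)=\log(1+e^t)$. Since $0<\psi'<1$, a nonzero perturbation never pays for its penalty. Since $\psi''$ is bounded below, first-order optimality bounds the error by $\sqrt s$ plus the length of the projected label noise. Since $\psi''\le 1/4$, a Gaussian integral bounds an exponential moment of that squared length.

Our contribution is the proof. The rate is not new, and the individual devices have precedents, which we credit below. As a complement, we determine the range of penalty levels in which the theorem remains true.

\section{Related works}\label{sec:related}

\noindent\textbf{Robust reward modeling}. Two papers are closest to ours. \citet{chen} solve for the perturbations in closed form and observe that they vanish when the per-sample penalty is at least one. Our first step is this observation. They use it within an analysis of policy error based on covering numbers. \citet{zhou} show that the constrained maximum likelihood estimator (MLE) has squared error $O(\alpha+d/n)$ when an adversary alters a fraction $\alpha$ of the labels. Their bound is stated for a random design and in a ridge-regularized norm.

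Combining these two results recovers the rate of \citet{bukharin}, and this is the shortest earlier route that we know. It leaves the entire statistical argument inside the theorem of \citet{zhou}, whereas we prove everything that we use. Other corruption models are treated by \citet{mandal} and \citet{luo}.

\medskip
\noindent\textbf{Robust classification}. Penalized case-specific parameters were studied by \citet{she} for regression, and by \citet{lee} and \citet{tibshirani} for classification. In particular, \citet{lee} show that minimizing out such parameters linearizes the logistic loss at large negative margins.

\medskip
\noindent\textbf{Estimation from pairwise comparisons}. The standard analysis of the BT MLE \citep{shah,zhu} combines a Hessian lower bound, a dual norm of the gradient, and a tail inequality for quadratic forms. We replace the first two by the monotonicity of the link, as is common for generalized linear models \citep{filippi}, and by the projection argument familiar from least squares. For the third, we borrow the Gaussian integration idea of \citet{hsu} and the moment bound of \citet{hoeffding}. We need these only for a projection and at one fixed exponent, where the computation takes two displays.

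\section{Reward learning from corrupted human feedback}

We recall the tabular bandit model in which the theorem of \citet{bukharin} is stated, and then their estimator.

\subsection{Corruption of the labels}\label{sec:model}

Let $\cS$ and $\cA$ be finite sets of states and actions, and put $d=|\cS||\cA|$. A reward is a vector $R\in\RR^d$ indexed by state-action pairs, and $R^*$ is the true reward. The data are $(s_i,a_{1,i},a_{2,i},y_i)_{i=1}^n$, where $y_i=1$ if $a_{1,i}$ is preferred and $y_i=0$ otherwise. The states and actions are fixed, or conditioned on. With $e_{(\cdot,\cdot)}$ denoting the standard basis, define
\[
x_i=e_{(s_i,a_{1,i})}-e_{(s_i,a_{2,i})},\qquad
\Sigma_0=\frac1n\sum_{i=1}^n x_ix_i^\top,\qquad
\|R\|_{\Sigma_0}^2=R^\top\Sigma_0R=\frac1n\|XR\|_2^2,
\]
where $X\in\RR^{n\times d}$ has rows $x_i^\top$. Let $\sigma(t)=1/(1+e^{-t})$.

A deterministic vector $\delta^*\in\RR^n$ describes the corruption: $\delta_i^*$ is added to the reward difference in comparison $i$. We use only the following part of this model:
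\begin{equation}\label{eq:model}
\text{the labels $y_i$ with $\delta_i^*=0$ are independent, and }\ \mathbb{P}(y_i=1)=\sigma(\langle x_i,R^*\rangle)\ \text{ for these $i$.}
\end{equation}

\begin{remark}
The labels with $\delta_i^*\ne0$ may be arbitrary, and may depend on all the others. As \citet{chen} point out, the two probabilities that \citet{bukharin} assign to such a label do not add up to one. Condition \eqref{eq:model} holds however they are normalized.
\end{remark}

\subsection{Method}

For $B>0$, let $\cR_B=\{R\in\RR^d:\sum_jR_j=0,\ \|R\|_2^2\le B\}$. The constrained $R^3M$ estimator is
\begin{equation}\label{eq:obj}
(\hat R,\hat\delta)\in\argmin_{R\in\cR_B,\ \delta\in\RR^n}\
-\frac1n\sum_{i=1}^n\log\sigma\big((2y_i-1)\langle x_i,R\rangle+\delta_i\big)+\lambda\|\delta\|_1 .
\end{equation}
A minimizer exists for every $\lambda>0$, because $\cR_B$ is compact and the objective is continuous and coercive in $\delta$.

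\section{Theoretical analysis}

Without corruption, the MLE has squared $\Sigma_0$-error $O(d/n)$ \citep{zhu}. To treat corrupted data, we make the two assumptions of \citet{bukharin}.

\begin{assumption}\label{as:sparse}
$\|\delta^*\|_0\le s$ and $\|\delta^*\|_\infty\le C$, for some $s\ge0$ and $C>0$.
\end{assumption}

\begin{assumption}\label{as:bounded}
$R^*\in\cR_B$.
\end{assumption}

Since $\|x_i\|_2\le\sqrt2$, every $R\in\cR_B$ satisfies $|\langle x_i,R\rangle|\le b:=\sqrt{2B}$. Define
\[
\kappa=\frac1{2+2\cosh b},\qquad \gamma=\frac1{2+2\cosh(\sqrt2B+C)} .
\]
Here $\gamma$ is the constant used in \citep{bukharin}.

\begin{theorem}\label{thm}
Assume \eqref{eq:model} and Assumptions \ref{as:sparse} and \ref{as:bounded}, and take $\lambda=1/n$. Every minimizer of \eqref{eq:obj} has $\hat\delta=0$. For each $\epsilon\in(0,1)$, with probability at least $1-\epsilon$, every minimizer satisfies both
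\begin{equation}\label{eq:reward}
\|\hat R-R^*\|_{\Sigma_0}^2\le\frac{2s+d+2\log(1/\epsilon)}{\kappa^2n}
\end{equation}
and
\begin{equation}\label{eq:joint}
\|\hat R-R^*\|_{\Sigma_0}^2+\frac1n\|\hat\delta-\delta^*\|_2^2
\le\frac4{\gamma^2}\left(\frac{4s}n+\frac{d+2\log(1/\epsilon)}n\right).
\end{equation}
\end{theorem}

We prove Theorem \ref{thm} in Section \ref{sec:proof}, after two remarks and a discussion.

\begin{remark}
Taking $\epsilon=e^{-d}$ in \eqref{eq:joint} gives the bound $\frac4{\gamma^2}\big(\frac{4s}n+\frac{C_0|\cS||\cA|}n\big)$ of the main theorem of \citep{bukharin}, with $C_0=3$. Their proof ends with a version for general $\epsilon$, whose last term is $C_1^2(d+\log(1/\epsilon))/n$ for a universal $C_1$. Inequality \eqref{eq:joint} gives this version with $C_1^2=2$. As in their paper, $\gamma$ depends only on the fixed constants $B$ and $C$.
\end{remark}

\begin{remark}
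The proof of \eqref{eq:reward} does not use $C$ or the tabular form of $x_i$. It applies to any linear reward model with a compact convex parameter set on which $|\langle x_i,R\rangle|\le b$, and $d$ may be replaced by the rank of $X$. It also covers an adversary who sees $n$ independent BT labels $y^\circ$ and then alters any $s$ of them: take $\xi=y^\circ-\sigma(XR^*)$ in Section \ref{sec:proof}.
\end{remark}

\section{Discussions}

\noindent\textbf{Outlier Identification}. At $\lambda=1/n$, the estimator \eqref{eq:obj} is the ordinary constrained MLE. The second term in \eqref{eq:joint} equals $\|\delta^*\|_2^2/n$, and it is small because $\delta^*$ is sparse and bounded. Thus the theorem guarantees reward recovery but does not locate any outlier. This agrees with the limits on detecting flipped labels at bounded margins shown by \citet{luo}.

\medskip
\noindent\textbf{Smaller Penalties}. One may ask whether the simplification is an accident of the choice $\lambda=1/n$. Write $\lambda=\tau/n$, so that $\tau$ is the penalty per sample. The algorithm in \citep{bukharin} is run with $\tau<1$. The next result shows that the joint guarantee fails as soon as $\tau$ is small enough to allow $\hat\delta\ne0$.

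\begin{proposition}\label{prop}
Let $\lambda=\tau/n$ for a fixed $\tau>0$.
\begin{enumerate}
\item[(i)] If $\tau\ge\sigma(b)$, then all conclusions of Theorem \ref{thm} hold, including $\hat\delta=0$.
\item[(ii)] If $\tau<\sigma(b)$, then there is an instance with $d=2$ and $s=0$ in which the left side of \eqref{eq:joint} almost surely has a positive lower limit as $n\to\infty$.
\end{enumerate}
\end{proposition}

Part (i) also follows from the closed form in \citet{chen}, whose analysis uses the analogous threshold. Part (ii) concerns the joint error only, and makes no claim about the empirical benefit of smaller penalties. The proposition is proved in Appendix \ref{app:prop} and is not needed for Theorem \ref{thm}.

\section{Proof of Main Theorem}\label{sec:proof}

Let $\psi(t)=\log(1+e^t)$, so that $-\log\sigma(t)=\psi(-t)=\psi(t)-t$. Since $\psi'=\sigma$ and $\psi''(t)=1/(2+2\cosh t)$, we have
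\begin{equation}\label{eq:psi}
0<\psi'<1,\qquad \psi''\ge\kappa\ \text{ on }[-b,b],\qquad \psi''\le\tfrac14 .
\end{equation}
We use these three bounds in turn. On vectors, $\sigma$ acts entrywise.

\medskip
\noindent\textbf{The perturbation vanishes}. With $\lambda=1/n$, the objective \eqref{eq:obj} is the average of the terms $\psi(t_i-\delta_i)+|\delta_i|$, where $t_i=(1-2y_i)\langle x_i,R\rangle$. By the first bound in \eqref{eq:psi}, such a term strictly exceeds $\psi(t_i)$ unless $\delta_i=0$. Hence $\hat\delta=0$, and $\hat u=X\hat R$ minimizes $\sum_i[\psi(u_i)-y_iu_i]$ over the convex set $X\cR_B\subseteq[-b,b]^n$.

\medskip
\noindent\textbf{The error is bounded by the projected noise}. Put $u^*=XR^*$ and $v=\hat u-u^*$. The loss cannot decrease as $\hat u$ moves toward $u^*$, so $\langle\sigma(\hat u)-y,v\rangle\le0$.

Let $\xi_i=y_i-\sigma(u_i^*)$ if $\delta_i^*=0$, and $\xi_i=0$ otherwise. Then $y-\sigma(u^*)-\xi$ has at most $s$ nonzero entries, all in $[-1,1]$, so its length is at most $\sqrt s$. Let $\Pi$ be the orthogonal projection onto the column space of $X$. This space contains $v$, so $\langle\xi,v\rangle=\langle\Pi\xi,v\rangle$. The second bound in \eqref{eq:psi} and the Cauchy--Schwarz inequality now give
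\[
\kappa\|v\|_2^2\le\langle\sigma(\hat u)-\sigma(u^*),v\rangle\le\langle y-\sigma(u^*),v\rangle\le\big(\sqrt s+\|\Pi\xi\|_2\big)\|v\|_2 .
\]
Therefore
\begin{equation}\label{eq:det}
\kappa^2n\|\hat R-R^*\|_{\Sigma_0}^2=\kappa^2\|v\|_2^2\le2s+2\|\Pi\xi\|_2^2 .
\end{equation}

\noindent\textbf{The projected noise is small}. The third bound in \eqref{eq:psi} yields the following lemma, whose two-display proof is in Appendix \ref{app:noise}.

\begin{lemma}\label{lem:noise}
If $X$ has rank $k$, then $\EE\exp(\|\Pi\xi\|_2^2)\le2^{k/2}$.
\end{lemma}

Since $2^{k/2}\le e^{d/2}$, Markov's inequality gives $\|\Pi\xi\|_2^2\le d/2+\log(1/\epsilon)$ with probability at least $1-\epsilon$. Substituting this in \eqref{eq:det} proves \eqref{eq:reward}.

It remains to express the bound in terms of $\gamma$. From $b=\sqrt{2B}\le B+\frac12$ we get $\cosh b\le\sqrt e\cosh B$, and hence $\kappa^{-2}\le e\gamma^{-2}$. From $C\le1/\gamma$ we get $\|\hat\delta-\delta^*\|_2^2=\|\delta^*\|_2^2\le s/\gamma^2$. So \eqref{eq:reward} implies that the left side of \eqref{eq:joint} is at most
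\[
\frac{(2e+1)s+e\,(d+2\log(1/\epsilon))}{\gamma^2n}
\le\frac4{\gamma^2}\left(\frac{4s}n+\frac{d+2\log(1/\epsilon)}n\right).
\]
This completes the proof. \qed

\appendix
\section{Remaining proofs}

\subsection{Proof of Lemma \ref{lem:noise}}\label{app:noise}

If $\delta_i^*=0$, then \eqref{eq:model} and $\psi''\le\frac14$ give, for all $t\in\RR$,
\[
\log\EE e^{t\xi_i}=\psi(u_i^*+t)-\psi(u_i^*)-t\psi'(u_i^*)\le t^2/8 .
\]
The other $\xi_i$ are zero. By independence, $\EE e^{2\langle\xi,w\rangle}\le e^{\|w\|_2^2/2}$ for every $w\in\RR^n$.

Let $V$ be the column space of $X$, with its $k$-dimensional Lebesgue measure (the case $k=0$ is trivial). For $w\in V$ we have $2\langle\xi,w\rangle-\|w\|_2^2=\|\Pi\xi\|_2^2-\|w-\Pi\xi\|_2^2$. Exponentiating, integrating over $V$ and applying Tonelli's theorem, we obtain
\[
\pi^{k/2}\,\EE e^{\|\Pi\xi\|_2^2}
=\int_V\EE e^{2\langle\xi,w\rangle-\|w\|_2^2}\,dw
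\le\int_Ve^{-\|w\|_2^2/2}\,dw=(2\pi)^{k/2}.
\]
Dividing by $\pi^{k/2}$ proves the lemma. \qed

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

The $i$-th term of the objective is now $\psi(t_i-\delta_i)+\tau|\delta_i|$, with $|t_i|\le b$.

(i) A negative $\delta_i$ increases both summands. For $\delta_i>0$, strict convexity gives
\[
\psi(t_i)-\psi(t_i-\delta_i)<\sigma(t_i)\delta_i\le\sigma(b)\delta_i\le\tau\delta_i .
\]
Thus $\hat\delta=0$, and the rest of Section \ref{sec:proof} applies unchanged.

(ii) Take one state and two actions, with $x_i=(1,-1)^\top$ for all $i$, $R^*=(b/2,-b/2)^\top\in\cR_B$ and $\delta^*=0$. Put $z=\langle x_1,\hat R\rangle$, so that $\|\hat R-R^*\|_{\Sigma_0}^2=(b-z)^2$. Let $\eta=b-\sigma^{-1}(\tau)$, which is positive.

If $y_i=0$, then $\hat\delta_i$ minimizes $\psi(z-\delta_i)+\tau|\delta_i|$. The right derivative at the minimizer is nonnegative, so $\sigma(z-\hat\delta_i)\le\tau$. Equivalently, $(b-z)+\hat\delta_i\ge\eta$, which implies $(b-z)^2+\hat\delta_i^2\ge\eta^2/2$. Summing over the $n_0$ indices with $y_i=0$ and dividing by $n$ gives
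\[
\|\hat R-R^*\|_{\Sigma_0}^2+\frac1n\|\hat\delta-\delta^*\|_2^2\ge\frac{n_0}n\cdot\frac{\eta^2}2 .
\]
By the strong law of large numbers, $n_0/n\to\sigma(-b)>0$ almost surely. \qed

\end{document}
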